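# Approximating Team-Maxmin Equilibria Beyond the Price of Uncorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Team-Maxmin Equilibrium (TME) describes how $k$ teammates who randomize independently should play against an adversary. The best known polynomial-time guarantee comes from rounding a correlated team strategy. It loses a factor $d^{k-1}$, where $d$ is the smaller of the number $m$ of actions per teammate and the number $\ell$ of adversary actions. This paper asks how much must be lost in normal-form games with nonnegative team utilities and fixed $k\ge2$. First, we give a deterministic polynomial-time algorithm that loses only $d^{\theta_k}\,\mathrm{polylog}\,\ell$, for an explicit exponent $\theta_k=k-\sqrt{2k}+O(1)$. In three-player games, $\theta_2=1/2$. Second, we prove that $\theta_k$ is exactly the optimal exponent of $d$ for every $k$, assuming the Exponential Time Hypothesis. Third, we show that the exponent can be lowered when the loss is measured in $m$: to $0.293$ for three players and to $k-2\sqrt k+O(1)$ in general. Finally, for $k\ge4$, we show that this second exponent is within $1$ of optimal under the Hypergraph Dense versus Random conjecture.

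## 1. Introduction

Two-player zero-sum games can be solved by linear programming. This remains true when one player is a team whose members share a source of randomness. Without shared randomness, the team's strategies are product distributions, and its problem is no longer convex.

The Team-Maxmin Equilibrium (TME) (von Stengel & Koller, 1997) is the solution concept for this case. It models, for example, patrol units that agree on a plan but act separately. Computing it is NP-hard (Borgs et al., 2010). Zhang & An (2020) approach it by Incremental Strategy Generation (ISG), which solves a growing sequence of restricted games. Their fastest algorithm starts from the actions used to compute a Correlated TME (CTME).

However, these methods do not tell us how much of the TME value a team can secure in polynomial time. Suppose that each of $k$ teammates has at most $m$ actions, the adversary has $\ell$ actions, and $d=\min\{m,\ell\}$. To our knowledge, the best ratio is still $d^{k-1}$, obtained by rounding a CTME (Basilico et al., 2017). This equals the worst-case price of uncorrelation, i.e., the ratio between the CTME and TME values. No analysis that uses the CTME value as its benchmark can improve it.

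This paper determines the optimal exponent under the Exponential Time Hypothesis (ETH), for explicitly given games with nonnegative team utilities and fixed $k$. First, we generate restricted games from trees of joint actions and obtain the ratio $d^{\theta_k}\,\mathrm{polylog}\,\ell$ (Theorem 1). Second, we show that ETH rules out $O(d^{\theta_k-\epsilon})$ for every $k\ge2$ (Theorem 2). The hard games have far more team actions than adversary actions. Third, we therefore measure the loss in $m$ and obtain the ratio $m^{\alpha_k+\epsilon}\,\mathrm{polylog}\,\ell$ (Theorem 3). Finally, we give a conditional lower bound within $1$ of $\alpha_k$ for $k\ge4$ (Theorem 4). Table 1 compares the exponents.

| Team size $k$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| CTME rounding: $k-1$ | 1 | 2 | 3 | 5 | 9 |
| Exponent of $d$, optimal under ETH: $\theta_k$ | 1/2 | 1 | 5/3 | 3 | 6 |
| Exponent of $m$: $\alpha_k$ (rounded up) | 0.293 | 0.754 | 1.286 | 2.480 | 5.162 |
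| Conditional lower bound for $m$ | – | – | 1 | 2.101 | 4.675 |

*Table 1. Approximation exponents.*

## 2. Related Work

Hansen et al. (2008) compute the TME value to high precision in time exponential in $\ell$, and give a quasi-polynomial additive approximation scheme. Bernasconi et al. (2026) give additive schemes of this kind for general families of polynomials. An additive guarantee is uninformative when the value is small, as when a few defenders protect many targets. Approximate Nash Equilibria (NEs) of these games can be found efficiently (Anagnostides et al., 2023), but an NE may be arbitrarily worse for the team than a TME.

Basilico et al. (2017) give the rounding algorithm mentioned above and note that membership in APX is unknown. Theorem 2 answers this negatively under ETH. Zhang & An (2020) show that ordinary ISG, which they call Vanilla-ISG, reaches an NE that can be arbitrarily bad. They also show that the support of a CTME need not contain a TME.

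Our proofs use several ideas from approximation algorithms. Tree generation uses the recursive greedy method of Charikar et al. (1999). For $k=2$, it resembles the square-root approximation for minimum rainbow subgraph (Tirodkar & Vishwanathan, 2017). Our ETH reduction builds on the clause-subset construction and walk-based agreement analysis of Dinur & Manurangsi (2018), whose theorem essentially gives the case $k=2$. Larger teams need an agreement statement that allows many assignments per subset. We prove one using entropy and dependent random choice (Fox & Sudakov, 2011). Section 6 is inspired by the log-density method (Bhaskara et al., 2010; Chlamtáč et al., 2017).

## 3. Preliminaries

A game $G_T$ has a team $T=\{1,\dots,k\}$ and an adversary $n=k+1$. Member $i$ has action set $A_i$ with $|A_i|\le m$, and $A_T=\times_{i\in T}A_i$. The adversary has action set $B=A_n$ with $|B|=\ell$. The team receives $u(a,b)\ge0$ for $a\in A_T$ and $b\in B$, and the adversary receives $-u(a,b)$. These rational numbers are listed in the input.

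A profile $x=(x_1,\dots,x_k)$ of independent mixed strategies guarantees $g(x)=\min_b u(x,b)$. The TME value is $v^*=\max_x g(x)$. A *$\rho$-approximation* returns a profile with $g(x)\ge v^*/\rho$. We assume $v^*>0$, since otherwise every profile is optimal. A CTME is defined in the same way, using arbitrary distributions on $A_T$.

Every profile can be changed into one with supports of size at most $\ell$ without decreasing $g$. To do so, replace each member's strategy in turn by a basic optimal solution of its maxmin linear program (Hansen et al., 2008).

Let $J$ be the integer with $J(J-1)/2<k\le J(J+1)/2$, so that $2\le J\le k$. Define
$$\theta_k=k-\frac kJ-\frac{J-1}{2},\qquad \alpha_k=\frac{(k-1)^2}{k+2(k-1)/\sqrt k}.$$
We write $d=\min\{m,\ell\}$ and $\Lambda=\lceil\log_2\ell\rceil+2$. Hidden constants may depend on $k$ and $\epsilon$.

## 4. Approximating TMEs by Restricted Games

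In this section, we first show that the support of a CTME can be a poor restricted game. We then identify what a good restricted game looks like and show how to generate one.

### 4.1. Limitations of CTME Supports

**Proposition 1.** *Solving the game restricted to the support of a CTME exactly may lose a factor $d^{k-1}/2$ of the TME value.*

*Proof.* Let $B=\{1,\dots,\ell\}$ and $A_i=B\cup\{0\}$. Against $b$, the joint action $(b,\dots,b)$ earns 2, the joint action $(b,0,\dots,0)$ earns 1, and all others earn 0. Against the uniform adversary, diagonal joint actions earn $2/\ell$ and all others earn at most $1/\ell$. Hence the team's CTME strategy is uniform on the diagonal.

Without action 0, the AM–GM inequality gives $g(x)\le2\prod_{i,b}x_i(b)^{1/\ell}\le2\ell^{-k}$. In the full game, the team secures $1/\ell$ if member 1 plays uniformly on $B$ and the others play 0. □

### 4.2. From Strategies to Restricted Games and Back

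A *box* is a set $W=W_1\times\dots\times W_k$ with nonempty $W_i\subseteq A_i$, i.e., the team's side of a restricted game. Let $\bar u(W,b)$ be the average of $u(a,b)$ over $a\in W$. The *score* of $W$ is
$$\mathrm{sc}(W)=\max_{\emptyset\ne C\subseteq B}\left(\frac{|C|}{\ell}\right)^k\min_{b\in C}\bar u(W,b),$$
and it can be computed by sorting.

A joint action $a$ *counters* $b$ at level $\tau$ if $u(a,b)\ge\tau$. A set of joint actions counters $b$ if one of its elements does. If $W$ counters a fraction $f$ of $B$ at level $\tau$, then
$$\mathrm{sc}(W)\ge \tau f^k/|W|. \tag{1}$$

The following lemma replaces mixed strategies by single countering actions. Both our algorithms and our lower bounds use it.

**Lemma 1.** *There are a box $S$ with all $|S_i|\le\ell$ and a payoff entry $\tau\ge v^*|S|/(2\Lambda)^k$ such that $S$ counters at least $\ell/(2\Lambda)^k$ adversary actions at level $\tau$.*

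*Proof.* Take an optimal profile with supports of size at most $\ell$, and average each strategy with the uniform distribution on its support. The resulting profile $x$ has $g(x)\ge v_0:=v^*/2^k$, and its positive probabilities are at least $1/(2\ell)$.

Starting from $B_0=B$, we construct sets $S_j$ and $B_j$ and numbers $v_j$. Every $b\in B_j$ will have actions $a_i^b\in S_i$ for $i\le j$ with
$$u(a_1^b,\dots,a_j^b,x_{j+1},\dots,x_k,b)\ge v_j .$$

For $b\in B_{j-1}$, let $Y$ be this utility when member $j$'s action is drawn from $x_j$. Then $\mathbb EY\ge v_{j-1}$. Let $Y_e$ be the largest number with $\Pr[Y\ge Y_e]\ge2^{-e}$. Since $Y_{\Lambda-1}=\max Y$, splitting the quantiles of $Y$ dyadically gives
$$\mathbb EY\le2^{-(\Lambda-1)}Y_{\Lambda-1}+\sum_{e=1}^{\Lambda-1}2^{-e}Y_e .$$
Thus $Y_e\ge2^ev_{j-1}/\Lambda$ for some $e$.

Fix a value of $e$ that works for at least a $1/\Lambda$ fraction of $B_{j-1}$. Set $v_j=2^ev_{j-1}/\Lambda$, and let $S_j$ consist of $2^e$ independent samples from $x_j$. Each of these $b$ finds a suitable $a_j^b\in S_j$ with probability at least $1/2$. Some outcome therefore gives $|B_j|\ge|B_{j-1}|/(2\Lambda)$, and $v_j\ge v_{j-1}|S_j|/\Lambda$. Finally, take $\tau=\min_{b\in B_k}u(a^b,b)\ge v_k$. □

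We call $a^b$ the *witness* of $b$. Conversely, Algorithm 1 turns boxes of high score into a strategy profile.

**Algorithm 1** Mixing restricted games

1. Set $U\leftarrow B$.
2. While $U\neq\emptyset$:
   - Generate candidate boxes for the game with adversary action set $U$.
   - Choose a candidate $W$ of highest score in that game, and a set $C\subseteq U$ attaining the score.
   - Record $W$ with weight $f=|C|/|U|$, and set $U\leftarrow U\setminus C$.
3. Each member $i$ independently draws a recorded box with probability proportional to its weight, and plays uniformly on its side $W_i$.

**Lemma 2.** *If every chosen score is at least $v^*/\rho$, then Algorithm 1 is a $\rho\Lambda^k$-approximation.*

*Proof.* The weights sum to at most $1+\frac12+\dots+\frac1\ell\le\Lambda$. Suppose that $b$ is removed when $W$ is recorded with weight $f$. All members draw this box with probability at least $(f/\Lambda)^k$, and $f^k\bar u(W,b)\ge v^*/\rho$. All other outcomes contribute nonnegative utility. □

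Deleting adversary actions cannot decrease the TME value. It therefore suffices to generate one box of high score in an arbitrary game.

### 4.3. Tree-Based Strategy Generation

Fix a level $\tau$, an order of the members, and integers $r=(r_1,\dots,r_k)$. An *$r$-tree* is a rooted tree whose leaves have depth $k$ and whose nodes at depth $j-1$ have at most $r_j$ children. Nodes at depth $j$ are labeled by actions of the $j$-th member, and labels may repeat. Each leaf defines a joint action. The tree's box has the labels at depth $j$ as its $j$-th side.

The procedure $\mathrm{Grow}(a_1,\dots,a_{j-1};U)$ builds a subtree below a given prefix. If the prefix has length $k$, it returns a leaf. Otherwise, it repeats the following steps $r_j$ times:

- Call $\mathrm{Grow}(a_1,\dots,a_j;U)$ for every action $a_j$ of the $j$-th member.
- Attach the returned subtree that counters the most elements of $U$.
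- Delete those elements from the local copy of $U$.

Tree-based Strategy Generation (TSG) is Algorithm 1 with the boxes returned by Grow, started from the empty prefix, as candidates. It tries every positive payoff entry $\tau$, every order, and every vector $r$ of powers of two not exceeding $2\ell$. A run of Grow makes $O((2m\ell)^k)$ calls, so TSG takes polynomial time.

**Lemma 3.** *Grow counters at least $1/(k+1)$ times as many actions as any $r$-tree.*

*Proof.* We prove the ratio $1/(t+1)$ for subtrees of height $t$. It is immediate for $t=0$. Let an optimal subtree of height $t$ counter $O$ elements, and let Grow counter $F$. In every round, one of the at most $r_j$ optimal child subtrees counters at least $(O-F)/r_j$ remaining elements. By induction, the round gains at least $(O-F)/(tr_j)$. Summing over rounds gives $F\ge(O-F)/t$. □

**Lemma 4.** *If $1\le s_1\le\dots\le s_k$, then $\prod_{j=1}^k\big(\min\{d,s_1\cdots s_j\}/s_j\big)\le d^{\theta_k}$.*

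*Proof.* Let $t\in\{J-1,J\}$. The $j$-th factor is at most $s_J^{j-1}$ for $j\le t$, and at most $d/s_J$ for $j>t$. Hence the product is at most $d^{k-t}s_J^{t(t+1)/2-k}$.

If $s_J\le d^{1/J}$, take $t=J$, for which the exponent of $s_J$ is nonnegative. Otherwise, take $t=J-1$, for which it is negative. In both cases the bound is at most its value at $s_J=d^{1/J}$, which is $d^{\theta_k}$. □

**Theorem 1.** *For fixed $k\ge2$ and nonnegative team utilities, TSG is a deterministic polynomial-time $O(d^{\theta_k}\Lambda^{2k^2+2k})$-approximation.*

*Proof.* Take $S$ and $\tau$ from Lemma 1, and order the members by increasing $|S_i|$. Arrange the witnesses in a tree by merging common prefixes.

For $j=k,\dots,1$, group the nodes at depth $j-1$ by their number of children, rounded up to a power of two. Keep the group whose leaves witness the most adversary actions. Delete the other nodes at that depth, their subtrees, and any ancestors left childless. Each step keeps at least a $1/\Lambda$ fraction of the witnessed actions and leaves the surviving deeper subtrees unchanged.

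The result is an $r$-tree in which every node at depth $j-1$ has more than $r_j/2$ children. It counters at least a $(2\Lambda^2)^{-k}$ fraction of $B$. Counting its nodes at depth $j$ gives
$$r_1\cdots r_j\le2^j\min\{\ell,|S_1|\cdots|S_j|\}.$$

By Lemma 3, the box $W$ generated for these parameters counters an $\Omega(\Lambda^{-2k})$ fraction of $B$. Also $|W_j|\le\min\{m,r_1\cdots r_j\}$, so Lemma 4 gives $|W|=O(d^{\theta_k}|S|)$. By (1), $\mathrm{sc}(W)\ge v^*/O(d^{\theta_k}\Lambda^{2k^2+k})$. Lemma 2 completes the proof. □

The output of TSG need not be part of an NE, but it gives ISG a starting point with a guarantee.

**Corollary 1.** *Suppose that Vanilla-ISG computes a TME of each restricted game and starts with the supports of TSG's output $x$. Then it converges to an NE with team utility at least $g(x)$.*

*Proof.* It converges to an NE (Zhang & An, 2020, Theorem 1). The profile $x$ remains available in every restricted game, so every restricted TME value is at least $g(x)$. □

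We make no claim about the running time of this additional phase.

## 5. The Difficulty of Improving the Exponent

This section shows that $\theta_k$ is optimal under ETH. We build games in which the team can do little better than a tree unless a given formula is satisfiable. We use two published results.

- ETH implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001).
- There are constants $c,\gamma>0$ and a polynomial-time map from such formulas to 3CNF formulas with $M=O(N\log^cN)$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the output (Dinur, 2007).

By repeating the output formula, we may assume $M\ge N$.

### 5.1. The Game

Fix $\epsilon>0$, and put $\eta=\epsilon/(2k^2)$ and $L=\lceil16(J+1)/\eta\rceil$. Let $Q$ be the largest power of two with $Q^{4L}\le N$. Choose a prime $q$ with $Q/(4k)\le q\le Q/k$, and set $D=\lceil q^\eta\rceil$. Let $p=\Theta(\log^{-c-1}N)$ be a negative power of two. Throughout, $N$ is sufficiently large. Note that $D=N^{\Omega(1)}$.

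A *color* is a pair $(i,t)\in T\times\mathbb F_q$. Identify the colors with distinct elements of $\mathbb F_Q$, and fix $Z\subseteq\mathbb F_Q$ of size $pQ$.

Duplicate clauses until $Q^{4L}$ divides $M$. This at most doubles $M$, and we halve $\gamma$ accordingly. Label the clauses evenly by the polynomials of degree less than $4L$ over $\mathbb F_Q$. A color *owns* a clause if the clause's polynomial maps that color into $Z$. For a uniformly random clause, the ownership events have probability $p$ and are $4L$-wise independent.

An action of member $i$ consists of a color $(i,t)$ and an assignment to the variables in that color's clauses. It is *valid* if it satisfies those clauses. Two distinct valid actions are *neighbors* if they agree on all shared variables.

The adversary chooses a polynomial $b$ of degree less than $J$ over $\mathbb F_q$, so $\ell=q^J$. The team earns 1 if its actions are valid, pairwise neighbors, and have colors $(1,b(1)),\dots,(k,b(k))$. Otherwise it earns 0.

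Each member has at most $q2^{3pM}=2^{o(N)}$ actions. If the formula is satisfiable, all members can follow one satisfying assignment and choose their colors uniformly. Hence, in that case,
$$v^*\ge q^{-k}. \tag{2}$$

### 5.2. The Value When the Formula Is Unsatisfiable

**Lemma 5.** *If the formula is unsatisfiable, then every nonempty set $V$ of at most $k\ell$ valid actions contains an action whose neighbors in $V$ have fewer than $D$ colors.*

*Proof.* Suppose not. For each action in $V$, fix $D$ neighbors in $V$ with distinct colors. Consider the random walk that moves uniformly to one of these neighbors. Let $\mu_j^v$ be its distribution after $j$ steps from $v$. Put
$$R=\lceil3/(\gamma p)\rceil,\qquad H=\lceil3R^2/(\gamma p^{2L})\rceil .$$
Both numbers are polylogarithmic in $N$.

*Step 1: finding $R$ actions whose walks overlap.* The minimum entropy of $\mu_j^v$ over $v\in V$ is 0 for $j=0$ and at most $\log_2|V|$ for $j=L$. For some $j<L$, it therefore increases from $j$ to $j+1$ by at most $(\log_2|V|)/L\le\frac1{16}\log_2D$. Here we used $|V|\le q^{J+1}$.

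Let $w$ attain the minimum for $j+1$, and write $\mu=\mu_{j+1}^w$ and $\mu^v=\mu_j^v$. Draw $v$ uniformly from the $D$ fixed neighbors of $w$, and then draw $z\sim\mu^v$. The mutual information of $v$ and $z$ satisfies
$$\mathbb E\log_2\frac{\mu^v(z)}{\mu(z)}=\mathrm{Ent}(\mu)-\mathbb E_v\,\mathrm{Ent}(\mu^v)\le\tfrac1{16}\log_2D .$$
The negative part of this logarithm has expectation at most 1, because $t\log_2(1/t)\le1$. By Markov's inequality, with probability at least $1/2$ we have $\mu^v(z)\le\Gamma\mu(z)$, where $\Gamma=4D^{1/8}$. Call $v$ *typical* in this case.

Now draw $z\sim\mu$, and draw $4R$ actions independently from the conditional distribution of $v$ given $z$. Let $\omega(v,v')=\sum_z\min\{\mu^v(z),\mu^{v'}(z)\}$. The probability that two specified samples equal $v,v'$ and are both typical is
$$\sum_{z:\ \text{both typical}}\frac{\mu^v(z)\mu^{v'}(z)}{D^2\mu(z)}\le\frac{\Gamma\,\omega(v,v')}{D^2}.$$

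Call two typical samples a bad pair if they coincide or have $\omega<D^{-1/2}$. The expected number of bad pairs is at most $(4R)^2\Gamma(D^{-1}+D^{-1/2})<1$. The expected number of typical samples is at least $2R$. Delete one sample from each bad pair. Some outcome leaves $R$ actions with pairwise $\omega\ge D^{-1/2}$. They are distinct fixed neighbors of $w$, so their colors are distinct.

*Step 2: connecting each pair many times.* Let $v,v'$ be two of these actions, and let $\Phi$ be a set of at most $2LH$ colors. After leaving its start, a walk of $j$ steps meets $\Phi$ with probability at most $L|\Phi|/D$. Since $D^{-1/2}>2L|\Phi|/D$, some endpoint is reached from both $v$ and $v'$ without meeting $\Phi$.

This joins $v$ to $v'$ by a walk with at most $2L$ interior actions, none colored in $\Phi$. Repeating the argument gives $H$ such walks whose interiors have pairwise disjoint color sets.

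*Step 3: decoding an assignment.* Say that a walk *carries* a clause if all its interior colors own the clause. In that case, its endpoints agree on each variable of the clause that they both assign.

For a random clause, the $H$ walks joining $v$ and $v'$ carry it pairwise independently, each with probability at least $p^{2L}$. By Chebyshev's inequality, none carries it with probability at most $1/(Hp^{2L})$. Similarly, none of the $R$ selected colors owns it with probability at most $1/(Rp)$.

Thus, apart from a fraction $R^2/(Hp^{2L})+1/(Rp)\le2\gamma/3$, every clause is owned by a selected color and is carried between every selected pair. Give each variable its value in the first selected action that assigns it, or an arbitrary value if there is none. On each of these clauses, the resulting assignment agrees with a selected action that owns the clause, and hence satisfies it. This contradicts the gap $\gamma$. □

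**Theorem 2.** *Assume ETH. For every fixed $k\ge2$ and $\epsilon>0$, there is no polynomial-time $O(\ell^{\theta_k-\epsilon})$-approximation, even for utilities in $\{0,1\}$. In particular, there is no polynomial-time $O(d^{\theta_k-\epsilon})$-approximation.*

*Proof.* We may assume $\epsilon<\theta_k$. Suppose that the formula is unsatisfiable and $v^*>0$. Lemma 1 gives a box $S$ with $\tau=1$ and $v^*\le(2\Lambda)^k/|S|$.

Apply Lemma 5 repeatedly to the valid actions in $\bigcup_iS_i$, deleting one action at a time. In the reverse of the deletion order, the earlier neighbors of each action have fewer than $D$ colors.

The $k$ actions of a witness are pairwise neighbors, and their positions in this order define a permutation of the members. At least $q^J/(k!(2\Lambda)^k)$ adversary actions have witnesses with the same permutation.

Consider the member $i$ in position $j$ of that permutation. Its action leaves at most $D^{j-1}$ possibilities for the colors of the first $j$ members. Each possibility fixes $j$ values of $b$, so it agrees with at most $q^{J-\min\{j,J\}}$ polynomials. Consequently,
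$$|S_i|\ge\frac{q^{\min\{j,J\}}}{k!\,(2\Lambda)^kD^{j-1}}.$$

Since $\sum_{j=1}^k\min\{j,J\}=k+J\theta_k$, multiplying these inequalities gives
$$v^*\le q^{-k}\ell^{-\theta_k}D^{k^2}\Lambda^{O(1)}\le q^{-k}\ell^{-\theta_k+\epsilon/2}.$$
By (2), evaluating the output of an $O(\ell^{\theta_k-\epsilon})$-approximation would decide satisfiability. The game can be built in time $2^{o(N)}$, so this contradicts ETH. □

## 6. Games with Few Team Actions

The games in Section 5 have $m\gg\ell$. This section obtains a smaller exponent in terms of $m$. It applies, in particular, when all players have $m$ actions.

### 6.1. Generating Restricted Games by Thresholds

Fix a level $\tau$. A *countering pair* is a pair $(a,b)$ with $u(a,b)\ge\tau$. For each player, including the adversary, we generate a family of action sets.

At depth 0, the family contains the full action set and all singletons. To go one level deeper, choose generated sets $W_1,\dots,W_n$ and a player $i$. For each action in $W_i$, count the countering pairs in $W_1\times\dots\times W_n$ that use it. Split $W_i$ at any threshold on this count, and add the nonempty parts to the family. We do this for all choices. At any constant depth, the families have polynomial size.

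Our second algorithm is TSG with additional candidates: all boxes whose sides are generated within a constant depth, for every $\tau$.

Fix $\epsilon>0$, an integer $L\ge2k/\epsilon$, and a sufficiently small $\delta>0$. Put $K=k+2$ and
$$R=\left\lceil\frac{4(K+k(K+3))}{\delta}\right\rceil+1,\qquad e_L=0,\qquad e_{j-1}=\left\lceil\frac{2K}{\delta}\right\rceil(e_j+R).$$
The depth limit is $1+R+\sum_{j=0}^Le_j$. For bounded $m$, Theorem 1 suffices, so we assume that $m$ is large. In the analysis of this algorithm, logarithms have base $m$.

Take $S$, $\tau$ and the witnesses from Lemma 1. Group the witnessed actions dyadically by how many actions share their witness, and let $P$ be the largest group. Then $|P|\ge\ell/(2^k\Lambda^{k+1})$. If $P$ has $E$ distinct witnesses, each witnesses between $|P|/(2E)$ and $2|P|/E$ elements of $P$.

Let $\mathrm{cnt}(W,b)$ be the number of joint actions in $W$ that counter $b$, and define
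$$\nu=\max_{\text{candidates }W,\ t>0}\ \frac t{|W|}\left(\frac{|\{b:\mathrm{cnt}(W,b)\ge t\}|}{|P|}\right)^k. \tag{3}$$
Some candidate has score at least $\tau\nu(|P|/\ell)^k$. By Lemmas 1 and 2, it suffices to prove that
$$\varphi:=-\log(\nu|S|)\le\alpha_k+\epsilon .$$
We may assume $\nu\le1$.

### 6.2. A Chain of Restricted Games

The following objects appear only in the analysis. A *state* consists of generated sets $W_1,\dots,W_n$ and a nonempty set $P'\subseteq P\cap W_n$ whose witnesses lie in $W=W_1\times\dots\times W_k$. Its *depth* is the first depth at which all its sets $W_i$ are generated. A *substate* is a state obtained by shrinking any of its sets. Whenever we shrink a set $W_i$, we discard the elements of $P'$ that no longer qualify.

For a state, let $V_i=\{a_i^b:b\in P'\}$ and $p=|P'|/|P|$. Let $h$ be the number of countering pairs in $W\times W_n$, divided by $|P|$. Then $h\ge p$. Write $p(a_i)$ and $h(a_i)$ for the contributions of the witnesses and pairs that use $a_i$. Define
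$$z=-\log p,\qquad y=\log(h/p),\qquad w=\log|W|,\qquad s=\sum_{i\in T}\log|V_i| .$$

A state is *regular* if the following conditions hold for all $i\in T$:

- **(R1)** $h(a_i)\le m^\delta h/|W_i|$ for all $a_i\in W_i$.
- **(R2)** $p(a_i)\ge m^{-\delta}p/|V_i|$ for all $a_i\in V_i$.
- **(R3)** $h\le m^\delta\nu|W|/p^{k-1}$.

To *trim* a state, put $t=(2/p)^k\nu|W|$ and delete from $W_n$ every $b$ with $\mathrm{cnt}(W,b)>t$. By (3), at least half of $P'$ survives, and the new value of $h$ is at most
$$\int_0^t(\nu|W|/t')^{1/k}\,dt'\le2^k\nu|W|/p^{k-1}. \tag{4}$$

**Lemma 6.** *Consider a state with $y\le K$ whose depth is at least $R$ below the limit. It has a regular substate whose depth is larger by at most $R$ and which keeps at least a $4^{-R}$ fraction of $P'$.*

*Proof.* We proceed in rounds. Let $p^\circ$ and $V_i^\circ$ be the values at the start of a round. While some action has $0<p(a_i)<p^\circ/(2k|V_i^\circ|)$, delete the elements of $P'$ whose witnesses use it. This removes at most half of $P'$. Stop if the state is now regular. Otherwise, use the first case that applies.

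- If (R2) fails for $i$, then these deletions have already reduced $|V_i|$ by a factor of at least $m^\delta/(2k)$.
- If (R1) fails for $i$, split $W_i$ at $h(a_i)=m^{\delta/2}h/|W_i|$, and keep a part that retains at least half of $P'$. Keeping the upper part reduces $|W_i|$ by a factor of at least $m^{\delta/2}$. Keeping the lower part reduces $\max_{a_i}h(a_i)$ by that factor.
- If (R3) fails, trim the state. By (4), this reduces $h$ by a factor of at least $m^\delta/2^k$.

Consider the potential
$$\frac hp\prod_{i\in T}\left(|W_i|\,|V_i|\,\frac{m\max_{a_i}h(a_i)}p\right).$$
It is always at least 1 and starts at no more than $m^{K+k(K+3)}$. No numerator increases, and $p$ falls by a factor of at most 4 per round. Hence every unfinished round divides the potential by at least $m^{\delta/4}$. There are at most $R$ rounds, and each adds at most one to the depth. □

Let $\lambda_j=j/L$ for $0\le j\le L$. The next lemma relates how quickly the generated sets shrink to how quickly the witnesses disappear.

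**Lemma 7.** *There are regular states $X_0,\dots,X_L$, each a substate of its predecessor, with $z_0\le\delta$ and*
$$(1-\lambda_j)(z_j-z_{j-1})\le\lambda_j(y_{j-1}-y_j)\qquad(1\le j\le L), \tag{5}$$
$$s_{j-1}-s_j\ge\lambda_{j-1}(w_{j-1}-w_j)-3k\delta\qquad(1\le j\le L+1), \tag{6}$$
*where $s_{L+1}=w_{L+1}=0$.*

*Proof.* Start with the full action sets and $P'=P$. Trim this state and apply Lemma 6 to obtain $X_0$. By (4), it has $z_0\le\delta$ and $y_0\le K$.

Define $\Psi_j=z+\lambda_j\log h=(1-\lambda_j)z+\lambda_jy$. Call a state *$j$-stable* if no substate whose depth is larger by at most $e_j$ lowers $\Psi_j$ by more than $\delta$. Since $z$ never decreases in a substate, $X_0$ is 0-stable.

To obtain $X_j$, start from $X_{j-1}$. While the state is not $j$-stable, move to a violating substate and apply Lemma 6. The lemma applies because lowering $\Psi_j$ lowers $y$. It raises $\Psi_j$ by at most $R\log4\le\delta/2$.

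Each iteration therefore lowers $\Psi_j$, and hence $y$, by at least $\delta/2$. There are at most $2K/\delta$ iterations, so the depth grows by at most $e_{j-1}$ and stays within the limit. The inequality $\Psi_j(X_j)\le\Psi_j(X_{j-1})$ is (5).

For (6), fix a member $i$. Let $\Delta s^i$ and $\Delta w^i$ be the decreases of $\log|V_i|$ and $\log|W_i|$ from $X_{j-1}$ to $X_j$. Form a substate of $X_{j-1}$ by replacing only $W_i$ with its counterpart in $X_j$.

By (R2), this raises $z$ by at most $\Delta s^i+\delta$. By (R1), it lowers $\log h$ by at least $\Delta w^i-\delta$. Stability of $X_{j-1}$ gives $\Delta s^i\ge\lambda_{j-1}\Delta w^i-3\delta$. Summing over $i$ proves (6) for $j\le L$. For $j=L+1$, use the same argument with a singleton from $V_i$ as the replacement. □

**Theorem 3.** *For fixed $k\ge2$ and $\epsilon>0$ and nonnegative team utilities, there is a deterministic polynomial-time $O(m^{\alpha_k+\epsilon}\Lambda^{2k^2+2k})$-approximation.*

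*Proof.* Put $s^*=\log|S|$. We write $\lesssim$ for an inequality up to an additive $O(\delta)$, with a constant depending only on $k$ and $L$. We derive two bounds on $\varphi$ from each state and then average them.

*Two bounds.* Condition (R3) gives
$$\varphi\lesssim w_j+kz_j-y_j-s^*. \tag{7}$$

Next, some member has $|S_i|\le|S|^{1/k}$. One of its actions belongs to $E'\ge E/|S|^{1/k}$ distinct witnesses. These form a $(1,r_2,1,\dots,1)$-tree with $r_2\le2E'$ a power of two, and they counter at least $E'|P|/(2E)$ actions. By Lemma 3, TSG has a candidate of size at most $(2E')^{k-1}$ that counters $\Omega(E'|P|/E)$ actions. Hence $\nu=\Omega(|S|^{-1/k}E^{1-k})$.

Every state also satisfies $p\le(2/E)\prod_i|V_i|$, so $\log E\lesssim z_j+s_j$. Therefore,
$$\varphi\lesssim(k-1)(z_j+s_j-s^*/k). \tag{8}$$

*The weights.* Put $c=\alpha_k/(k-1)^2<1/k$ and $\lambda^*=(1-c)/(1+(k-2)c)$. Define
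$$(F(\lambda),C(\lambda))=\begin{cases}\left(\dfrac{(k-c)\lambda}{1+(k-1)\lambda},\ 0\right)&0\le\lambda\le\lambda^*,\\[3mm]\left(1-c,\ c-\dfrac{(1-c)(1-\lambda)}{(k-1)\lambda}\right)&\lambda^*\le\lambda\le1.\end{cases}$$
Both functions are continuous and nondecreasing. They start at 0 and end at $1-c$ and $c$, respectively. Let $I=1-c/k-(k-1)C$, which lies in $[0,1]$. We claim that
$$\lambda\,[\,k(1-c-F)+(k-1)(c-C)\,]=(1-\lambda)F,\qquad F-\lambda I\le\alpha_k/k. \tag{9}$$

The identity follows by substitution. For $\lambda\ge\lambda^*$, substitution also gives $F-\lambda I=\lambda\alpha_k/k$. For $0<\lambda\le\lambda^*$, the Cauchy–Schwarz inequality gives
$$F-\lambda I=\frac{(1-c/k)(k-1)}{1/\lambda+k/(1-\lambda)}\le\frac{(1-c/k)(k-1)}{(1+\sqrt k)^2}=\frac{\alpha_k}k .$$
The last equality uses $k/c-1=(k-1)(1+\sqrt k)^2$.

*Averaging.* Write $F_j,C_j,I_j$ for the values at $\lambda_j$, with $\lambda_{L+1}=1$. For $0\le j<L$, give (7) weight $F_{j+1}-F_j$ and give (8) weight $C_{j+1}-C_j$. These weights sum to 1. Summation by parts, together with $z_0\le\delta$, $y_L\ge0$ and $s^*\ge s_0$, yields
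$$\begin{aligned}\varphi\lesssim{}&\sum_{j=1}^L\Big([k(1-c-F_j)+(k-1)(c-C_j)](z_j-z_{j-1})-F_j(y_{j-1}-y_j)\Big)\\&+\sum_{j=1}^{L+1}\Big(F_j(w_{j-1}-w_j)-I_j(s_{j-1}-s_j)\Big).\end{aligned}$$

Each term of the first sum is nonpositive by (5) and (9). The decreases $w_{j-1}-w_j$ are nonnegative and sum to $w_0\le k$. By (6) and (9), the second sum is therefore $\lesssim\alpha_k+k/L$. For sufficiently small $\delta$, we obtain $\varphi\le\alpha_k+\epsilon$. □

### 6.3. The Difficulty of Further Improvement

We use the Hypergraph Dense versus Random conjecture (Chlamtáč et al., 2017, Conjecture 1.5), for randomized algorithms. Fix $1<\gamma'<\gamma<k$, and let $\sigma^{\gamma'}\le m^{\gamma/2}$. The conjecture says that no polynomial-time algorithm distinguishes the following $k$-uniform hypergraphs on $m$ vertices with high probability:

- a random hypergraph with edge probability $m^{\gamma-k}$;
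- an arbitrary hypergraph whose densest $\sigma$-vertex subhypergraph has average degree $\sigma^{\gamma'-1}$.

Dhawan et al. (2023) give evidence for this threshold from low-degree tests.

**Theorem 4.** *Assume this conjecture. For fixed $k\ge4$ and $\epsilon>0$, there is no polynomial-time $O(m^{(\sqrt k-1)^2-\epsilon})$-approximation, even when $\ell\le m$ and utilities are in $\{0,1\}$.*

*Proof.* Take $\gamma=\sqrt k\ge2$, $\gamma'=(1-\delta)\gamma$ for a small $\delta>0$, and $\sigma=\lfloor m^{1/\gamma}\rfloor$. These parameters satisfy the condition of the conjecture.

Each member's actions are the vertices. Assign every edge independently and uniformly to one of $\ell=\lceil m^{1-2\delta}\rceil$ adversary actions. Let $u(a,b)=1$ if $a_1<\dots<a_k$ form an edge assigned to $b$, and let $u(a,b)=0$ otherwise.

In the dense case, some $\sigma$ vertices span $\Omega(m^{1-\delta})$ edges. With high probability, every $b$ receives one of them. Uniform play on these vertices gives $v^*\ge m^{-k/\gamma}$.

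In the random case, put $E_0=\ell/(2\Lambda)^k$. Consider boxes in which each side is either the full vertex set or has size at most $m^{1-3\delta}$. There are $2^{o(E_0)}$ such boxes. If such a box $W$ has $6m^{\gamma-k}|W|\le E_0$, the Chernoff bound shows that it contains $E_0$ edges with probability at most $2^{-E_0}$. With high probability, this happens for none of them.

If $v^*>0$, the box $S$ from Lemma 1 contains at least $E_0$ edges. Enlarge each side of size above $m^{1-3\delta}$ to the full vertex set. This multiplies the size of the box by at most $m^{3k\delta}$, so $|S|\ge E_0m^{k-\gamma-3k\delta}/6$. Lemma 1 then gives $v^*\le m^{\gamma-k-1+O(\delta)}$.

The two values differ by a factor of at least $m^{k+1-\gamma-k/\gamma-O(\delta)}=m^{(\sqrt k-1)^2-O(\delta)}$. Taking $\delta$ small completes the proof. □

The two exponents differ by less than 1, because
$$\alpha_k=(k-c)\frac{\sqrt k-1}{\sqrt k+1}<(\sqrt k-1)^2+1 .$$

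## 7. Conclusion and Future Work

For a fixed team size and nonnegative utilities, the TME value of a normal-form game can be approximated well beyond the price of uncorrelation. Under ETH, the optimal exponent of $\min\{m,\ell\}$ is exactly $\theta_k$, and restricted games generated from trees attain it.

The exact exponent of $m$ remains open: our conditional lower bound leaves a gap below 1 for $k\ge4$. Our results are theoretical, and the running time in Theorem 3 is a polynomial of very large degree. It would be useful to test TSG as an initialization for ISG and to extend it to succinctly represented games.
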